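# Nearly Linear Convergence of BFGS without Strong Convexity, with Applications to Singular Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell proved in 1976 that the BFGS method with a Wolfe line search converges on smooth convex functions. The general results that give fast rates, however, require a non-singular Hessian at the minimizer, and this requirement fails in singular statistical models. We prove fast rates without it, for the unmodified method, any initial point, any initial matrix and any Wolfe steps. On every convex real-analytic function on $\mathbb R^d$ that has a minimizer, BFGS reaches accuracy $\varepsilon$ in $\mathcal O\big((\log(1/\varepsilon))^{2+7\log(16d)}\big)$ iterations. When the loss is homogeneous, meaning that all Hessian eigenvalues vanish at the same order, $\mathcal O(d\log(1/\varepsilon))$ iterations suffice. The second bound carries over to non-convex sample losses, for which BFGS reaches the statistical radius after a number of iterations logarithmic in the sample size $n$. For generalized linear models with link $r^p$ and zero signal, the radius is $(d/n)^{1/(2p)}$, whereas the existing analysis of BFGS gives $(d/n)^{1/(2p+2)}$. We also treat $\ell_p$ regression and over-specified Gaussian mixtures.

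## 1 Introduction

The BFGS quasi-Newton method is a standard tool for fitting parametric statistical models [15]. Given $n$ observations from $P_{\theta^*}$, it is applied to the *sample loss*
$$\min_{\theta\in\mathbb R^d} f_n(\theta),$$
and its behavior is governed by the *population loss* $f=\mathbb E[f_n]$. The method uses only function values and gradients. From these it builds a matrix $B_t$ that stands in for the Hessian.

When $\nabla^2f(\theta^*)\succ0$, the theory of BFGS is well developed [4, 10, 17, 22]. In *singular* models, such as over-specified mixtures and generalized linear models with no signal, the Hessian is degenerate at $\theta^*$. Fixed step-size gradient descent then needs a number of iterations polynomial in $n$ [9]. For convex losses, Powell's theorem [17] still shows that BFGS converges, but it does not show that BFGS avoids this slowdown.

Jin, Ren, Ho and Mokhtari [12] proved a linear rate for the losses $\|A\theta-b\|^q$, with unit steps and with $B_0$ equal to the exact Hessian. In that setting the iterates stay on one line. To our knowledge, it has been open whether BFGS from a general initialization converges faster than polynomially at degenerate minimizers, even for convex quartics.

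The difficulty is that the curvature tends to zero along the run, possibly at a different speed in each direction. What $B_t$ learned early on can become too large by a power of $1/\varepsilon$. The classical potential $\operatorname{tr}B_t-\log\det B_t$ charges for such an error linearly, while a fast rate requires a logarithmic charge.

**Contribution.** We show that BFGS discards outdated curvature fast enough, with no restart or other modification.

1. **General theory:** Suppose that $f$ is convex and that, on every segment, its second derivative is at most $M$ times its oscillation. Then BFGS reaches relative accuracy $\varepsilon$ in $M^2L^{\mathcal O(\log(2d))}$ iterations, up to a constant factor. Here $L$ is logarithmic in $1/\varepsilon$, in $M$ and in the scaling error of $B_0$ (Theorem 1). If all Hessian eigenvalues are of order $\|\theta-\theta^*\|^\alpha$, the convergence is linear (Theorem 2). If in addition the sample Hessian concentrates, BFGS on $f_n$ reaches the statistical radius in $\mathcal O(d\log n)$ iterations (Theorem 3).

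2. **Examples:** The first condition holds for every convex analytic function with a minimizer. For convex polynomials of degree $p$ and for $\ell_p$ regression, $M$ depends only on $p$. For generalized linear models with link $r^p$ and for symmetric two-component Gaussian mixtures, both at $\theta^*=0$, BFGS reaches the radii $(d/n)^{1/(2p)}$ and $(d/n)^{1/4}$ respectively.

Throughout, we count iterations and not the trial evaluations within a line search.

**Related works.** Our proofs use the determinant formula behind the analyses of Powell [17] and of Byrd and Nocedal [4]. Explicit global rates for BFGS are known under strong convexity [10, 22] and under self-concordance [11], in both cases with a non-singular Hessian. The ability of BFGS to correct a large $B_t$ in logarithmic time appears in Powell's study of two-dimensional quadratics [18] and in the local analysis of Rodomanov and Nesterov [23]. Without convexity, BFGS can fail to converge even on polynomials [5].

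Other methods are known to be fast on classes of singular problems. Decker and Kelley [8] studied Broyden's method for certain singular equations. Ren et al. obtained logarithmic iteration counts on homogeneous losses using Polyak steps [19], and using steps normalized by the largest Hessian eigenvalue [20]. We take the homogeneity condition and two Hessian concentration bounds from [20]. Davis, Drusvyatskiy and Jiang [7], and Davis and Drusvyatskiy [6], proved local nearly linear rates for adaptive gradient descent under fourth-order growth. Cutting-plane methods converge linearly on all convex functions in fixed dimension [14], so our question concerns BFGS itself and not oracle complexity.

Our log-determinant argument is related to the elliptical potential lemma for linear bandits [1], and it uses barycentric spanners [2].

**Organization.** Section 2 presents the general theory, Section 3 the examples, and Section 4 the remaining questions. All proofs are in the appendices.

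**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A^2=u^\top Au$ for $A\succeq0$, and $\mathbb B(\theta,r)$ for a closed ball. The oscillation of $f$ on $S$ is $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$. Logarithms are natural, and all losses are twice continuously differentiable. The constants $c,C>0$ may change from line to line.

## 2 General Theory of BFGS

Fix $a,b\in(0,1)$, a point $\theta_0$ and a matrix $B_0\succ0$. Write $g_t=\nabla f(\theta_t)$, $s_t=\theta_{t+1}-\theta_t$ and $y_t=g_{t+1}-g_t$. A *BFGS run* is any sequence
$$\theta_{t+1}=\theta_t-\eta_tB_t^{-1}g_t,\qquad B_{t+1}=B_t-\frac{B_ts_ts_t^\top B_t}{s_t^\top B_ts_t}+\frac{y_ty_t^\top}{y_t^\top s_t}\tag{1}$$
whose step sizes $\eta_t>0$ satisfy the Wolfe conditions
$$f(\theta_{t+1})\le f(\theta_t)+a\langle g_t,s_t\rangle,\qquad\langle g_{t+1},s_t\rangle\ge b\langle g_t,s_t\rangle.\tag{2}$$
Such steps exist when $a<b$ and $f$ is bounded below, and they keep $B_t$ positive definite [15]. If $g_t=0$, the run stays at $\theta_t$.

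Let $\theta^*$ be a minimizer of $f$, and assume that $\theta_0$ is not one. Define
$$\Delta_t=f(\theta_t)-f(\theta^*),\quad q_t=g_t^\top B_t^{-1}g_t,\quad m_t=\eta_tq_t,\quad Y_t=\frac{y_ty_t^\top}{y_t^\top s_t},\quad D_t(z)=\|z-\theta_t\|_{B_t}^2.$$
The Wolfe conditions become
$$\Delta_t-\Delta_{t+1}\ge am_t,\qquad y_t^\top s_t\ge(1-b)m_t.\tag{3}$$

The first lemma records how the distance to a fixed point, measured in the metric $B_t$, changes along the run.

**Lemma 1.** *Let $f$ be convex on a convex set containing $\theta^*,\theta_0,\dots,\theta_T$, and let $g_t\neq0$ for $t<T$. Then:*

*(a) $B_{t+1}=B_t-g_tg_t^\top/q_t+Y_t$, and $Y_t\preceq\int_0^1\nabla^2f(\theta_t+\tau s_t)\,d\tau$.*

*(b) For every $z\in\mathbb R^d$,*
$$D_{t+1}(z)=D_t(z)-\frac{\langle g_t,z-\theta_t\rangle^2}{q_t}+\|z-\theta_{t+1}\|_{Y_t}^2.$$

*(c) $\sum_{t<T}\Delta_t^2/q_t\le D_0(\theta^*)+\sum_{t<T}\|\theta^*-\theta_{t+1}\|^2_{Y_t}$.*

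*(d) If $\chi\ge1$ and $Y_t\preceq\chi B_0$ for all $t<T$, then $\sum_{t<T}\log\eta_t\ge T\log\frac{1-b}{e}-d\log\chi$.*

We call a non-empty set of steps $[k,l)=\{k,\dots,l-1\}$ a *window*. The second lemma supplies the logarithmic charge for outdated curvature. It will show that slow progress over a window forces a determinant to drop.

**Lemma 2.** *Let $U$ be any matrix with $d$ rows, and let $\Psi_t=\log\det(I+U^\top B_tU)$. For every window $[k,l)\subseteq[0,T)$ and all non-zero vectors $v_t$,*
$$\log\Big(1+\sum_{t=k}^{l-1}\frac{\langle g_t,Uv_t\rangle^2}{q_t\big(\|v_t\|^2+\|Uv_t\|^2_{B_l}\big)}\Big)\le\Psi_k-\Psi_l+\sum_{t=k}^{l-1}\operatorname{tr}(U^\top Y_tU).$$

Both lemmas are proved in Appendix A.1. We will choose $U$ so that it normalizes $B_t$ by the curvature present in the window. This normalization is used only in the analysis.

**Inhomogeneous losses:** Our first assumption allows the curvature to vanish at different orders in different directions.

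**(W.1)** (Markov property) The function $f$ is convex and has a minimizer $\theta^*$. There is $M\ge1$ such that, for all $\theta,z$ in $\Theta=\{f\le f(\theta_0)\}$,
$$\|z-\theta\|^2_{\nabla^2f(\theta)}\le M\operatorname{osc}_{[\theta,z]}f.$$

The name refers to Markov's inequality for polynomials. The condition is affine invariant and involves only the restrictions of $f$ to lines.

Fix a horizon $T$. For a window $\mathcal I=[k,l)\subseteq[0,T)$, let $S(\mathcal I)$ be the convex hull of $\theta_k,\dots,\theta_l$, and put
$$\omega(\mathcal I)=\operatorname{osc}_{S(\mathcal I)}f,\qquad W(\mathcal I)=\sum_{t\in\mathcal I}\frac1{q_t},\qquad\rho(\mathcal I)=\frac{\omega(\mathcal I)W(\mathcal I)}{17dMT}.$$
The ratio $\rho$ compares the decrease available in the window with the decreases $q_t$ that BFGS predicts. The key step is that this ratio cannot remain large on many parts of one window.

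**Lemma 3.** *Assume (W.1), and let $\rho(\mathcal I)\ge\rho_0:=4\cdot10^4dM$. In every partition of $\mathcal I$ into $16d$ windows, some part $\mathcal I'$ satisfies $\rho(\mathcal I')\le\rho(\mathcal I)^{3/4}$.*

The proof is in Appendix A.2. Applying the lemma about $\log\log(1/\varepsilon)$ times gives our main result.

**Theorem 1.** *Assume (W.1). Let $\chi\ge2$ satisfy $\nabla^2f\preceq\chi B_0$ on $\Theta$ and $\|\theta_0-\theta^*\|^2_{B_0}\le\chi\Delta_0$. For $\varepsilon\in(0,1/2]$, put $L=\log(\chi M/\varepsilon)$. Then every BFGS run satisfies $\Delta_T\le\varepsilon\Delta_0$ whenever*
$$T\ge C\,M^2d^4\,L^{2+7\log(16d)},$$
*where $C$ depends only on $a$ and $b$.*

The proof is in Appendix A.3. For a given $M$, the conditioning of $f$ and the choice of $B_0$ enter only through $\log\chi$.

**On the exponent:** We have not optimized the constants in the exponent. Its growth with $d$ comes from the repeated subdivision of windows. It disappears if one modifies the method so that it forgets old curvature at a fixed rate, in the spirit of self-scaling methods [16].

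**Proposition 1.** *In the setting of Theorem 1, suppose that $B_{t+1}$ is multiplied by $e^{-1/d}$ after each update. Then $\Delta_T\le\varepsilon\Delta_0$ whenever $T\ge dL^2+CM\log(1/\varepsilon)$.*

The proof is in Appendix A.4. All our other results concern the unmodified method.

**Homogeneous losses:** When all directions degenerate at the same order, we obtain a linear rate. We use the following condition from [20].

**(W.2)** (Homogeneity) The set $\Theta$ is convex and contains $\theta^*$, and $\nabla f(\theta^*)=0$. For some $\alpha\ge0$ and $0<c_1\le c_2$,
$$c_1\|\theta-\theta^*\|^\alpha I\preceq\nabla^2f(\theta)\preceq c_2\|\theta-\theta^*\|^\alpha I\qquad\text{for all }\theta\in\Theta.$$

Write $\kappa=c_2/c_1$ and $r_t=\|\theta_t-\theta^*\|$.

**Theorem 2.** *Assume (W.2), and let $\chi\ge2$ satisfy $\chi^{-1}I\preceq B_0/(c_2r_0^\alpha)\preceq\chi I$. Let $\varepsilon\in(0,1/2]$. Every BFGS run with $\theta_0,\dots,\theta_T\in\Theta$ satisfies $\Delta_T\le\varepsilon\Delta_0$ whenever*
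$$T\ge C\kappa^2d\log(\kappa\chi/\varepsilon),$$
*where $C$ depends only on $a$, $b$ and $\alpha$.*

The proof is in Appendix A.5. The iterates lie in $\Theta$ automatically when $\Theta$ contains the initial sublevel set.

**Statistical rate of sample BFGS iterates:** A sample loss can be non-convex near $\theta^*$. The next assumption says that sampling noise is dominated by the population curvature outside a radius $\bar r_n>0$.

**(W.3)** (Stability) We have $\|\nabla f_n(\theta^*)\|\le\nu c_1\bar r_n^{\,\alpha+1}$ and
$$\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le\nu c_1\max\{\|\theta-\theta^*\|,\bar r_n\}^\alpha\qquad\text{for all }\theta\in\Theta.$$

**Theorem 3.** *There is $\nu>0$, depending only on $\alpha$, for which the following holds. Assume (W.2) and (W.3), let $r_0>2\bar r_n$, and let $\chi$ be as in Theorem 2. Every BFGS run on $f_n$ that stays in $\Theta$ satisfies*
$$\min_{t\le T}\|\theta_t-\theta^*\|\le2\bar r_n\qquad\text{for }T\ge C\kappa^2d\log(\kappa\chi r_0/\bar r_n),$$
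*where $C$ depends only on $a$, $b$ and $\alpha$.*

The proof is in Appendix A.6. It makes no comparison between a sample trajectory and a population trajectory, so no error accumulates in $B_t$.

**Comparing to gradient methods:** Suppose that $\nabla f_n(\theta^*)=0$ and that the Hessian error is at most $\xi\|\theta-\theta^*\|^\gamma$ with $0\le\gamma<\alpha$. Then (W.3) holds with $\bar r_n$ of order $\xi^{1/(\alpha-\gamma)}$. For $\alpha\ge\gamma+1$, this is the radius obtained in [20] for normalized gradient descent, which evaluates the largest Hessian eigenvalue at each step. The bound given there for fixed step-size gradient descent is of order $\xi^{-\alpha/(\alpha-\gamma)}$ iterations. BFGS needs $\mathcal O(d\log(1/\xi))$ iterations and no Hessian evaluations.

## 3 Examples

We first verify (W.1) for broad families of convex losses. We then apply Theorem 3 to two models with non-convex sample losses.

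### 3.1 Convex analytic losses and $\ell_p$ regression

**Corollary 1.** *In each of the following cases, and for all $\theta_0$ and $B_0\succ0$, Assumption (W.1) holds and the constant $\chi$ of Theorem 1 is finite.*

*(i) $f$ is a convex polynomial of degree at most $p$ with a minimizer. Here $M=2p^4$.*

*(ii) $f(\theta)=\sum_{i=1}^n|x_i^\top\theta-z_i|^p$ for a real $p\ge2$ and arbitrary data $(x_i,z_i)$. Here $M=8^p$.*

*(iii) $f$ is convex and real-analytic on $\mathbb R^d$ and has a minimizer. Here $M$ depends on $f$ and $\theta_0$.*

*Hence every BFGS run reaches accuracy $\varepsilon$ in $\mathcal O\big((\log(1/\varepsilon))^{2+7\log(16d)}\big)$ iterations as $\varepsilon\to0$.*

The proof is in Appendix B.1. The minimizer need not be unique, and no order of growth is assumed. For example, the corollary covers $\theta_1^2+\theta_2^4+\theta_3^{10}$ after any linear change of variables.

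### 3.2 Generalized linear model (GLM)

Suppose that we observe i.i.d. pairs $(X_i,Z_i)$ with
$$Z_i=(X_i^\top\theta^*)^p+w_i,\qquad X_i\sim\mathcal N(0,I_d),\quad w_i\sim\mathcal N(0,1),$$
where $w_i$ is independent of $X_i$ and $p\ge2$ is an integer. The sample loss is
$$f_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(Z_i-(X_i^\top\theta)^p\big)^2.$$

**Low signal-to-noise regime:** At $\theta^*=0$ we have $f(\theta)=\frac12\big(1+(2p-1)!!\,\|\theta\|^{2p}\big)$. Thus (W.2) holds on $\mathbb R^d$ with $\alpha=2p-2$ and $\kappa=2p-1$.

Let $\delta\in(0,1/3)$. By [20, Section 3.1], if $n\ge C(d\log(d/\delta))^{2p}$, then with probability at least $1-\delta$,
$$\sup_{\|\theta\|\le1}\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le C\sqrt{\frac{d+\log(1/\delta)}n}.\tag{4}$$

**Corollary 2.** *Let $\theta^*=0$ and $n\ge C(d\log(d/\delta))^{2p}$. With probability at least $1-\delta$, every BFGS run on $f_n$, from any $\theta_0\ne0$ and $B_0\succ0$, satisfies*
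$$\min_{t\le T}\|\theta_t-\theta^*\|\le C\Big(\frac{d+\log(1/\delta)}n\Big)^{1/(2p)}\qquad\text{for }T\ge Cd\log\big(\chi n(1+r_0)\big).$$
*Here $\chi$ is as in Theorem 2, and $C$ depends only on $p$, $a$ and $b$.*

The proof is in Appendix B.2. The exponent of $n$ is the natural one. Indeed, the Kullback–Leibler divergence between the samples at $\theta$ and at $0$ is $\frac n2(2p-1)!!\,\|\theta\|^{2p}$, so parameters of norm $o(n^{-1/(2p)})$ cannot be distinguished from $0$.

The analysis in [12] gives the larger radius $(d/n)^{1/(2p+2)}$. It concerns unit steps and exact Hessian initialization, and its iteration count has no factor of $d$.

### 3.3 Gaussian mixture model (GMM)

We fit $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$ to i.i.d. data $X_i\sim\mathcal N(0,I_d)$. The model is over-specified, with $\theta^*=0$. Up to a constant, the negative log-likelihood is
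$$f_n(\theta)=\frac{\|\theta\|^2}2-\frac1n\sum_{i=1}^n\log\cosh(X_i^\top\theta).$$
Let $\delta\in(0,1/3)$ and $n\ge Cd\log(1/\delta)$. By [20, Section 3.2], for each $r>0$, with probability at least $1-\delta$,
$$\sup_{\|\theta\|\le r}\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le C\sqrt{\frac{d\log(1/\delta)}n},\tag{5}$$
where $C$ does not depend on $r$.

**Corollary 3.** *Let $n\ge Cd\log(1/\delta)$. With probability at least $1-\delta$, every BFGS run on $f_n$ with $0<\|\theta_0\|\le1$ satisfies*
$$\min_{t\le T}\|\theta_t-\theta^*\|\le C\Big(\frac{d\log(1/\delta)}n\Big)^{1/4}\qquad\text{for }T\ge Cd\log(\chi n).$$
*Here $\chi$ is as in Theorem 2, and $C$ depends only on $a$ and $b$.*

The proof is in Appendix B.3. For fixed $d$, the EM algorithm takes on the order of $\sqrt n$ iterations to reach this radius; see [9].

## 4 Conclusion

Fast convergence of BFGS does not require a non-singular Hessian. With arbitrary Wolfe steps, the method converges nearly linearly on every convex analytic function with a minimizer, and linearly on homogeneous losses. In homogeneous singular models, it reaches the statistical radius in a number of iterations logarithmic in $n$.

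We have not proved a linear rate for all convex polynomials, and we do not know whether one holds for arbitrary Wolfe steps. We also do not know whether the factor $d$ in Theorem 2 must multiply $\log(1/\varepsilon)$.

---

# Supplement

Appendix A proves the results of Section 2, and Appendix B proves the corollaries. Both use the following fact. For any vectors $u,v$,
$$\|u+\tau v\|\ge\|u\|/8\quad\text{on a set of }\tau\in[1/4,3/4]\text{ of measure at least }1/4.\tag{6}$$
To see this, suppose the inequality fails at some $\tau\in[1/4,3/4]$. Then $\|v\|>\|u\|$. Any two values of $\tau$ at which it fails therefore differ by less than $\|u\|/(4\|v\|)<1/4$.

## A Proofs of Main Results

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) We have $B_ts_t=-\eta_tg_t$ and $s_t^\top B_ts_t=\eta_t^2q_t$, which gives the update formula. Let $A_t\succeq0$ be the averaged Hessian in the statement. Then $y_t=A_ts_t$. By Cauchy–Schwarz, $(y_t^\top u)^2\le(y_t^\top s_t)\|u\|_{A_t}^2$ for every $u$.

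(b) The matrix $B_t-g_tg_t^\top/q_t$ annihilates $s_t$. Its quadratic form therefore takes the same value at $z-\theta_{t+1}$ and at $z-\theta_t$. Now apply (a).

(c) Sum (b) with $z=\theta^*$, and use $\langle g_t,\theta_t-\theta^*\rangle\ge\Delta_t$ and $D_T(\theta^*)\ge0$.

(d) The determinant formula for (1) [17] and (3) give
$$\frac{\det B_{t+1}}{\det B_t}=\frac{y_t^\top s_t}{s_t^\top B_ts_t}\ge\frac{1-b}{\eta_t}.$$
Since $Y_t$ has rank one, $\operatorname{tr}(B_0^{-1}Y_t)\le\chi$. Hence $\operatorname{tr}(B_0^{-1}B_T)\le d+T\chi$. By the AM–GM inequality,
$$\det B_T/\det B_0\le(1+T\chi/d)^d\le\chi^de^T.$$
Combining the two bounds proves (d). ∎

*Proof of Lemma 2.* Put $N_t=I+U^\top B_tU$, and let
$$Y=\sum_{t=k}^{l-1}U^\top Y_tU,\qquad\Gamma=\sum_{t=k}^{l-1}\frac{U^\top g_tg_t^\top U}{q_t}.$$
Lemma 1(a) gives $N_k+Y=N_l+\Gamma$. For $X\succeq0$ we have $1+\operatorname{tr}X\le\det(I+X)\le e^{\operatorname{tr}X}$. Since $N_k\succeq I$, it follows that
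$$\Psi_l+\log\big(1+\operatorname{tr}(N_l^{-1}\Gamma)\big)\le\log\det(N_k+Y)\le\Psi_k+\operatorname{tr}Y.$$
Finally, Cauchy–Schwarz gives $\|U^\top g_t\|^2_{N_l^{-1}}\ge\langle g_t,Uv_t\rangle^2/\|v_t\|_{N_l}^2$. ∎

### A.2 Proof of Lemma 3

**Consequences of the Markov property.** Let $S\subseteq\Theta$ be convex with $\operatorname{osc}_Sf\le\omega$. For $\theta,z,z'\in S$ we claim that
$$\|z-z'\|^2_{\nabla^2f(\theta)}\le4M\omega,\qquad|\langle\nabla f(\theta),z-\theta\rangle|\le3\sqrt M\,\omega.\tag{7}$$
The first bound follows from (W.1) and the triangle inequality through $\theta$.

For the second, let $\varphi(\tau)=f(\theta+\tau(z-\theta))$. The first bound gives $0\le\varphi''\le4M\omega$ on $[0,1]$. Taylor's formula then gives $|\varphi'(0)|\le\omega/\tau+2M\omega\tau$ for $\tau\in(0,1]$. Take $\tau=M^{-1/2}$.

**Lengths at the two ends of a window.** Let $\mathcal I=[k,l)$ be any window, and abbreviate $S=S(\mathcal I)$, $\omega=\omega(\mathcal I)$ and $W=W(\mathcal I)$. The function $f$ is convex and decreases along the run, so $\omega=f(\theta_k)-\min_Sf>0$. For $z,z'\in S$ and $t\in\mathcal I$ we have
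$$\|z-z'\|_{Y_t}^2\le4M\omega,\qquad\|z-z'\|^2_{B_k}\le36M\omega^2W,\qquad\|z-z'\|^2_{B_l}\le16MT\omega.\tag{8}$$
The first bound follows from (7) and Lemma 1(a).

For the other two, fix $k\le j\le l$ and note that $D_j(\theta_j)=0$. Summing Lemma 1(b) over $[k,j)$ and over $[j,l)$ gives
$$D_k(\theta_j)\le\sum_{t=k}^{j-1}\frac{\langle g_t,\theta_j-\theta_t\rangle^2}{q_t}\le9M\omega^2W,\qquad D_l(\theta_j)\le\sum_{t=j}^{l-1}\|\theta_j-\theta_{t+1}\|_{Y_t}^2\le4MT\omega.$$
These bounds extend to all of $S$ because $D_k$ and $D_l$ are convex. The triangle inequality now gives (8).

**Choice of the normalization.** From now on $\mathcal I$ is the window in the lemma, and $\rho=\rho(\mathcal I)$. Let $d'\le d$ be the dimension of the span of $S-S$. Choose $u_1,\dots,u_{d'}\in S-S$ that span a parallelepiped of maximal volume. By Cramer's rule, every element of $S-S$ is a combination of the $u_i$ with coefficients in $[-1,1]$.

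Put $\Lambda=MT\omega$ and $U=\Lambda^{-1/2}[u_1,\dots,u_{d'}]$. Then every element of $S-S$ equals $Uv$ for some $v$ with $\|v\|^2\le d\Lambda$. By (8) and Hadamard's inequality,
$$\sum_{t\in\mathcal I}\operatorname{tr}(U^\top Y_tU)\le4d,\qquad\Psi_k\le d\log\Big(1+\frac{36\,\omega W}T\Big)=d\log(1+612\,dM\rho).\tag{9}$$

**Counting the drops.** Let $\mathcal I_1,\dots,\mathcal I_{16d}$ be the parts in increasing order. Suppose that $\rho(\mathcal I_i)>\rho^{3/4}$ for every $i$. Since $\omega(\mathcal I_i)\le\omega$ and $W(\mathcal I_i)\le W$, this implies
$$\omega(\mathcal I_i)\ge\rho^{-1/4}\omega,\qquad W(\mathcal I_i)\ge\rho^{-1/4}W.$$

Fix $j\le8d$. Write $\mathcal I_{2j-1}\cup\mathcal I_{2j}=[k',l')$, and let $z_j$ minimize $f$ on $S(\mathcal I_{2j})$. For $t\in\mathcal I_{2j-1}$, choose $v_t$ with $Uv_t=\theta_t-z_j$ and $\|v_t\|^2\le d\Lambda$. By convexity,
$$\langle g_t,Uv_t\rangle\ge f(\theta_t)-f(z_j)\ge\omega(\mathcal I_{2j}).$$
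The last bound in (8), applied to $[k',l')$, gives $\|Uv_t\|^2_{B_{l'}}\le16\Lambda$.

Apply Lemma 2 to $[k',l')$, keeping only the terms with $t\in\mathcal I_{2j-1}$. Its left side is at least
$$\log\frac{\omega(\mathcal I_{2j})^2\,W(\mathcal I_{2j-1})}{17d\Lambda}\ge\log\frac{\rho^{-3/4}\,\omega W}{17dMT}=\frac14\log\rho.$$
Now sum over the $8d$ values of $j$. The potentials telescope, and $\Psi_l\ge0$. By (9),
$$2d\log\rho\le d\log(613\,dM\rho)+4d.$$
Hence $\rho\le613e^4dM<\rho_0$, which is a contradiction. ∎

### A.3 Proof of Theorem 1

Suppose that $\Delta_T>\varepsilon\Delta_0$ and $T\ge dL$. We bound $T$ from above.

Apply (7) to the triangle with vertices $\theta_t,\theta_{t+1},\theta^*$. Together with Lemma 1(a), this gives
$$\|\theta^*-\theta_{t+1}\|_{Y_t}^2\le4M\Delta_t.\tag{10}$$
Lemma 1(c) then yields $\sum_{t<T}\Delta_t^2/q_t\le5\chi MT\Delta_0$. Also $\eta_t\le\Delta_t/(aq_t)$ by (3), and $\omega([0,T))\le\Delta_0$. Since every $\Delta_t$ exceeds $\varepsilon\Delta_0$, we obtain
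$$\frac1T\sum_{t<T}\eta_t\le\frac{5\chi M}{a\varepsilon},\qquad\rho([0,T))\le\frac\chi{\varepsilon^2}\le e^{2L}.\tag{11}$$

**Many steps are not short.** Let $\eta_*=(1-b)e^{-4}$. Call a step *good* if $\eta_t\ge\eta_*$, and let $N$ be the number of good steps in $[0,T)$.

Since $T\ge d\log\chi$, Lemma 1(d) gives $\sum_{t<T}\log(\eta_t/\eta_*)\ge2T$. Discard the negative terms, and apply Jensen's inequality and (11):
$$2T\le N\log\frac{5\chi M}{a\varepsilon\eta_*}+N\log\frac TN\le CNL+T.$$
Thus $N\ge T/(CL)$.

Moreover, if a window $\mathcal I$ contains $N'$ good steps, then (3) and Cauchy–Schwarz give
$$\omega(\mathcal I)W(\mathcal I)\ge a\Big(\sum_{t\in\mathcal I}m_t\Big)\Big(\sum_{t\in\mathcal I}\frac{\eta_t}{m_t}\Big)\ge a\Big(\sum_{t\in\mathcal I}\sqrt{\eta_t}\Big)^2\ge a\eta_*N'^2.\tag{12}$$

**Subdivision.** Put $J=\lceil\log L/\log(4/3)\rceil$. If $N<(16d)^J$, then $T\le CL(16d)^J$, and (13) below holds.

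Otherwise, start from the window $[0,T)$ and repeat the following while the current window has $\rho\ge\rho_0$. Split it into $16d$ windows whose numbers of good steps differ by at most one, and pass to the part given by Lemma 3.

After $j$ splits, the current window has at least $\lfloor N/(16d)^j\rfloor$ good steps, so another split is possible when $j<J$. By (11), it also satisfies $\log\rho\le2L(3/4)^j$. At $j=J$ this would give $\rho\le e^2<\rho_0$, so the process stops after at most $J$ splits.

The final window has $\rho<\rho_0$ and at least $N/(2(16d)^J)$ good steps. By (12),
$$\frac{a\eta_*N^2}{4(16d)^{2J}}\le17dMT\rho_0.$$
Substituting $N\ge T/(CL)$ and using $2/\log(4/3)<7$, we conclude that
$$T\le CM^2d^2L^2(16d)^{2J}\le CM^2d^4L^{2+7\log(16d)}.\tag{13}$$
Enlarging $C$ proves the theorem. ∎

### A.4 Proof of Proposition 1

Put $\beta=e^{-1/d}$, and suppose that $T\ge dL^2$ and $\Delta_T>\varepsilon\Delta_0$. The rescaling multiplies the right side of Lemma 1(b) by $\beta$ and each determinant ratio by $e^{-1}$. The bounds $B_T\preceq B_0+\sum_{t<T}Y_t$ and (10) remain valid. Hence
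$$D_{t+1}(\theta^*)\le\beta\Big(D_t(\theta^*)-\frac{\Delta_t^2}{q_t}+4M\Delta_t\Big),\qquad\sum_{t<T}\log\eta_t\ge-CT.$$

Define $E_0=\chi\Delta_0$ and $E_{t+1}=\max\{\beta E_t,\Delta_{t+1}\}$. Divide the first inequality by $\beta E_t\le E_{t+1}$ and sum over $t$. This gives
$$\sum_{t<T}\eta_t\cdot\frac{\Delta_t}{m_t}\cdot\frac{\Delta_t}{E_t}\le1+4MT\le5MT.\tag{14}$$

The sequence $E_t$ is non-increasing and stays above $\varepsilon\Delta_0$. It shrinks by the factor $\beta$ at every $t\ge1$ with $E_t>\Delta_t$. So at most $1+dL$ indices have $E_t>\Delta_t$, and each of them has $\log(E_t/\Delta_t)\le L$. Therefore $\sum_{t<T}\log(E_t/\Delta_t)\le2dL^2\le2T$.

By AM–GM applied to (14), the geometric mean of $m_t/\Delta_t$ is at least $c/M$. By (3) and AM–GM again,
$$\log\frac1\varepsilon>\log\frac{\Delta_0}{\Delta_T}\ge a\sum_{t<T}\frac{m_t}{\Delta_t}\ge\frac{acT}M.$$
This proves the proposition. ∎

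### A.5 Proof of Theorem 2

**The local curvature scale.** Let $A=(\alpha+1)(\alpha+2)$. Integrating (W.2) along segments from $\theta^*$ gives
$$c_1\|\theta-\theta^*\|^{\alpha+2}\le A\big(f(\theta)-f(\theta^*)\big)\le c_2\|\theta-\theta^*\|^{\alpha+2}.\tag{15}$$
Define the non-increasing sequences
$$R_t=(A\Delta_t/c_1)^{1/(\alpha+2)},\qquad\lambda_t=c_2R_t^\alpha.$$
By (15), all iterates from time $t$ on lie in $\mathbb B(\theta^*,R_t)$, and $c_2r_t^\alpha\le\lambda_t\le\kappa c_2r_t^\alpha$. Lemma 1(a) then gives $Y_j\preceq\lambda_tI$ for $j\ge t$. We also have $B_0\preceq\chi\lambda_0I$ and $Y_t\preceq\kappa\chi B_0$.

Put $\bar\kappa=16\cdot8^\alpha\kappa^2$. For $z\in\Theta$, Taylor's formula and (6) show that
$$f(z)-f(\theta_t)-\langle g_t,z-\theta_t\rangle\ge\tfrac1{16}c_1(r_t/8)^\alpha\|z-\theta_t\|^2.$$
Consequently,
$$\langle g_t,\theta_t-z\rangle\ge f(\theta_t)-f(z)+\frac{\lambda_t}{\bar\kappa}\|\theta_t-z\|^2.\tag{16}$$

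Set $K=\lceil33e^5\bar\kappa/(a(1-b))\rceil$ and $L=\log(\kappa\chi/\varepsilon)$. Suppose that $T=(N+1)K$ with $N\ge1$, and that $\Delta_T>\varepsilon\Delta_0$. Since $\Delta_t$ is non-increasing, it suffices to prove $N\le CdL$. For $0\le i\le N$ and $0\le t\le T$, put
$$\sigma_i=\Delta_{iK}-\Delta_{(i+1)K},\qquad W_i=\sum_{t=iK}^{(i+1)K-1}\frac1{q_t},\qquad\Phi_t=\log\det\Big(I+\frac{B_t}{K\lambda_t}\Big).$$

**Two consecutive blocks.** Fix $i<N$, and let $k=iK$ and $l=(i+2)K$. For $k\le t<k+K$, define
$$h_t=\max_{t<j\le l}\langle g_t,\theta_t-\theta_j\rangle,$$
and let $u_t=\theta_t-\theta_j$ for a maximizing $j$.

By (16), we have $h_t\ge\sigma_{i+1}$ and $\|\theta_t-\theta_j\|^2\le\bar\kappa h_t/\lambda_l$ for all $t\le j\le l$. For such $j$, Lemma 1(b) gives
$$D_l(\theta_j)\le\lambda_k\sum_{j'=j}^{l-1}\|\theta_j-\theta_{j'+1}\|^2\le8K\bar\kappa h_t\frac{\lambda_k}{\lambda_l}.$$
Hence $\|u_t\|_{B_l}^2\le32K\bar\kappa h_t\lambda_k/\lambda_l$.

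Take $U=(K\lambda_k)^{-1/2}I$ and $v_t=U^{-1}u_t$. Then $\langle g_t,Uv_t\rangle=h_t$ and $\|v_t\|^2\le K\bar\kappa h_t\lambda_k/\lambda_l$. Each $Y_t$ has rank one, so the traces in Lemma 2 sum to at most $2$ over $[k,l)$. Furthermore, $\Psi_k=\Phi_k$ and $\Psi_l\ge\Phi_l-d\log(\lambda_k/\lambda_l)$. Lemma 2 therefore gives
$$\log(\sigma_{i+1}W_i)\le\log(33e^2K\bar\kappa)+\Phi_k-\Phi_l+(d+1)\log\frac{\lambda_k}{\lambda_l}.\tag{17}$$

**Summing over blocks.** We have $\lambda_0/\lambda_T\le1/\varepsilon$ and $B_K\preceq(\chi+K)\lambda_0I$. It follows that $\Phi_0+\Phi_K\le CdL$.

Next, Lemma 1(c) gives
$$\sum_{t<T}\frac{\Delta_t^2}{q_t}\le(\chi+T)\lambda_0R_0^2=(\chi+T)A\kappa\Delta_0.$$
Since $\log T\le\log K+N$, this implies $\log(\sigma_0W_N)\le N+CL$. Add this bound to the sum of (17) over $i<N$. Using $\Phi_t\ge0$, we obtain
$$\sum_{i=0}^N\log(\sigma_iW_i)\le N\log(33e^2K\bar\kappa)+N+CdL.\tag{18}$$

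For a lower bound, (3) and AM–GM give
$$\sigma_iW_i\ge aK^2\Big(\prod_{t=iK}^{(i+1)K-1}\eta_t\Big)^{1/K}.$$
By Lemma 1(d) and the choice of $K$,
$$\sum_{i=0}^N\log(\sigma_iW_i)\ge(N+1)\log\frac{a(1-b)K^2}e-d\log(\kappa\chi)\ge N\log(33e^4K\bar\kappa)-dL.$$
Comparing with (18) gives $2N\le N+CdL$, as required. ∎

### A.6 Proof of Theorem 3

Let $E=f_n-f-(f_n-f)(\theta^*)$. Choose a smooth radial function $\zeta:\mathbb R^d\to[0,1]$ that vanishes on $\mathbb B(\theta^*,\bar r_n)$ and equals $1$ outside $\mathbb B(\theta^*,2\bar r_n)$. We may take $\|\nabla\zeta\|\le C/\bar r_n$ and $\|\nabla^2\zeta\|\le C/\bar r_n^2$ with a universal $C$.

Integrating (W.3) from $\theta^*$ shows that, on $\Theta\cap\mathbb B(\theta^*,2\bar r_n)$,
$$\|\nabla^2E\|\le C\nu c_1\bar r_n^{\,\alpha},\qquad\|\nabla E\|\le C\nu c_1\bar r_n^{\,\alpha+1},\qquad|E|\le C\nu c_1\bar r_n^{\,\alpha+2},$$
where $C$ depends only on $\alpha$. Use the product rule between the two radii and (W.3) beyond them. This gives
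$$\|\nabla^2(\zeta E)(\theta)\|\le C\nu c_1\|\theta-\theta^*\|^\alpha\qquad\text{for all }\theta\in\Theta.$$
Choose $\nu\le1/(2C)$. Then $\tilde f=f+\zeta E$ satisfies (W.2) with constants $c_1/2$ and $2c_2$.

Suppose that $\theta_0,\dots,\theta_T$ all lie outside $\mathbb B(\theta^*,2\bar r_n)$. In that region $\tilde f$ and $f_n$ differ by a constant. Conditions (1) and (2) involve only values and gradients at the iterates, so these iterates also form a BFGS run for $\tilde f$.

By (15), the relative gap of this run at time $T$ exceeds $\varepsilon=(2\bar r_n/r_0)^{\alpha+2}/(4\kappa)$. Theorem 2 then forces $T<C\kappa^2d\log(\kappa\chi r_0/\bar r_n)$. ∎

## B Proofs for the Examples

### B.1 Proof of Corollary 1

For $\theta,z\in\Theta$, let $\varphi(\tau)=f(\theta+\tau(z-\theta))$ on $[0,1]$. We must show that $\varphi''(0)\le M\operatorname{osc}\varphi$. We will use the midpoint gap
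$$F(\theta,z):=\frac{\varphi(0)+\varphi(1)}2-\varphi(1/2)=\frac12\int_0^1\min\{\tau,1-\tau\}\,\varphi''(\tau)\,d\tau\le\operatorname{osc}\varphi.\tag{19}$$

(i) Markov's inequality [3] states that $\max_{[0,1]}|P'|\le2p^2\max_{[0,1]}|P|$ for every polynomial $P$ of degree at most $p$. Center $\varphi$ so that $\max|\varphi|=\frac12\operatorname{osc}\varphi$, and apply the inequality twice. This gives $|\varphi''(0)|\le2p^4\operatorname{osc}\varphi$. Finiteness of $\chi$ is a special case of (iii).

(ii) The function $\varphi''$ is a sum of terms $p(p-1)v^2|u+\tau v|^{p-2}$. Applying (6) to each term in (19) gives $F(\theta,z)\ge8^{2-p}\varphi''(0)/32$. So $M=8^p$ suffices. The residual vector ranges over an affine subspace, so a minimizer exists. The residuals are bounded on $\Theta$, so the Hessian is bounded there and $\chi$ is finite.

(iii) All non-empty sublevel sets of $f$ have the same recession cone $V$ [21, Theorem 8.7]. If $v\in V$, then $f(\theta^*+\tau v)=f(\theta^*)$ for $\tau\ge0$, and hence for all $\tau$ by analyticity. Thus $V$ is a subspace and $f$ is invariant under translation by $V$. Restricting to $V^\perp$, we may assume that the sublevel sets are compact. In particular, $\chi$ is finite.

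Suppose that $F(\theta,z)=0$ for some $\theta\ne z$. Then $f$ is affine on $[\theta,z]$, and by analyticity on the whole line through these points. Being bounded below, it is constant on that line, which contradicts compactness. So the analytic function $F$ vanishes exactly on the diagonal.

The Łojasiewicz inequality [13] states that, on a compact set, the absolute value of an analytic function is at least a constant times a power of the distance to its zero set. Hence there are $c>0$ and an integer $p\ge3$ such that
$$\operatorname{osc}\varphi\ge F(\theta,z)\ge c\|z-\theta\|^p\qquad\text{for all }\theta,z\in\Theta.$$
Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $p-1$. Then $|\varphi-P|\le C\|z-\theta\|^p$ on $[0,1]$, uniformly in $\theta,z\in\Theta$. By the inequality in (i),
$$\varphi''(0)=P''(0)\le2p^4\operatorname{osc}P\le2p^4(1+2C/c)\operatorname{osc}\varphi.\qquad∎$$

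### B.2 Proof of Corollary 2

Let $\xi=\sqrt{(d+\log(1/\delta))/n}$, and work on the event (4). The matrix $\nabla^2f_n(\theta)-\nabla^2f(\theta)$ is the sum of two terms that are homogeneous in $\theta$, of degrees $p-2$ and $2p-2$. Evaluating (4) at a unit vector $\theta$ and at $\theta/2$ bounds each term by $C\xi$ on the unit sphere. Hence
$$\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le C\xi\big(\|\theta\|^{p-2}+\|\theta\|^{2p-2}\big)\qquad\text{for all }\theta\in\mathbb R^d.$$
Since $p\ge2$, we have $\nabla f_n(0)=0$. A large enough constant in the sample size condition ensures that $C\xi\le\nu c_1/2$. Then (W.3) holds on $\Theta=\mathbb R^d$ with $\bar r_n=(2C\xi/(\nu c_1))^{1/p}$. If $r_0\le2\bar r_n$, the claim is immediate. Otherwise it follows from Theorem 3. ∎

### B.3 Proof of Corollary 3

Let $\xi=\sqrt{d\log(1/\delta)/n}$. The events in (5) decrease with $r$. Therefore, with probability at least $1-\delta$, we have $\|\nabla^2f_n-\nabla^2f\|\le C\xi$ on all of $\mathbb R^d$. Both losses and their gradients vanish at $0$, so $|f_n(\theta)-f(\theta)|\le C\xi\|\theta\|^2$.

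The population Hessian is $\mathbb E[XX^\top\tanh^2(X^\top\theta)]$. With $G\sim\mathcal N(0,1)$, its eigenvalues are $\mathbb E[G^2\tanh^2(\|\theta\|G)]$ and, when $d\ge2$, $\mathbb E[\tanh^2(\|\theta\|G)]$. Both lie between universal multiples of $\min\{\|\theta\|^2,1\}$. In particular, $f\le C$ on the unit ball and $f(\theta)\ge c\|\theta\|^2$ outside it.

The sample size condition makes $\xi$ small. Hence $\{f_n\le f_n(\theta_0)\}\subseteq\Theta:=\mathbb B(0,R)$ for a universal $R$, and the run stays in $\Theta$. On this ball, (W.2) holds with $\alpha=2$ and universal constants, and (W.3) holds with $\bar r_n=C\sqrt\xi$. If $r_0\le2\bar r_n$, the claim is immediate. Otherwise it follows from Theorem 3. ∎
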